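# The ABSURDIST algorithm with a parameter schedule as a universal matching method

Claude

*Autonomous unpublished manuscript*

ABSURDIST [8, 5] translates between two concept systems by using the relations inside each of them. The report [2] showed that it is a damped ascent method for a quadratic energy, and that every permutation matrix can be a local maximum. The outcome then depends on the starting point. That analysis holds the excitation weight $\beta$ and the inhibition weight $\chi$ constant, and its conclusions ask what can be gained by varying their ratio.

A *schedule* is a sequence $(\beta_t,\chi_t)$ fixed before the concept systems and the starting point are known. We consider three questions:

- Can one schedule enlarge the catchment area of the global maximum to nearly the whole cube, for all pairs of systems at once?
- Which matching problems can be solved by short schedules?
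- How accurately must the steps be computed?

We assume that both systems have $n\ge10$ concepts and that edge similarities are $b$-bit numbers in $[0,1]$. The external similarity term is the constant 1, so it carries no information. The learning rate $L\le 1/(8n)$ is fixed, and the starting point is uniformly random.

In this setting we prove that **schedules are as powerful as arbitrary algorithms**. Any algorithm that computes a permutation from the edge similarities can be compiled into a schedule, with polynomial overhead in length. With probability at least $1-\delta$, ABSURDIST then converges to the answer that the algorithm gives on a randomly relabeled copy of the input. If the algorithm uses $m$ bits of memory, each step needs $O(b+m/n^2+\log(n/L\delta))$ correct bits per entry. A converse shows that the dependence on length and memory is essentially the right one.

In particular, one schedule of length $n!$ times a polynomial finds the global maximum for every pair of systems. For graphs, polynomial length suffices if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Quasipolynomial length suffices for all isomorphic pairs.

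The classical global guarantees for annealing inject noise throughout the run [6], as do their counterparts for continuous networks [14]. Deterministic annealing [7] and chaotic annealing [4] are used as heuristics. Universality theorems for networks put the program into the weights [12, 13], or into the architecture and its initialization [1]. Here the weights are the unknown input, the initialization is random, and all units receive the same two controls.

The closest precedent is Lloyd's theorem [10] that the switching times of a quantum optimization method can encode any computation, for a specially chosen Hamiltonian. Li, Lin and Shen [9] prove qualitative universal approximation by permutation-equivariant controlled flows. We borrow three standard devices: Poincaré's parametrization of an unstable manifold, the generation of motions by commutators, and digit extraction by saturated linear maps [12].

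Section 1 fixes the update formula. Section 2 shows that varying $\chi$ produces a family of threshold maps. Section 3 uses these to bring a random starting point to a standard form, and Section 4 builds a register machine around that form. Section 5 proves the main theorem, and Section 6 applies it to the global maximum.

## 1 The update formula and its final parameters

Matrix positions are written $i=(q,x)$. Let $Q=[0,1]^{n\times n}$, let $J$ be the matrix of ones, and let $\circ$ denote the entrywise product. Put $z^\pm=\max(\pm z,0)$. Scalar functions act on matrices entrywise, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces.

The two systems enter through their *table* of edge similarities, $S(q,x;r,y)=S(r,y;q,x)$ for $r\ne q$ and $y\neq x$. Excitation and inhibition are the symmetric linear operators

$$R(C)_{qx}=\frac1{n-1}\sum_{r\ne q,\ y\ne x}S(q,x;r,y)C_{ry},\qquad I(C)_{qx}=\frac{\sum_{r\ne q}C_{rx}+\sum_{y\ne x}C_{qy}}{2(n-1)}.$$

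With net input $N=J+\beta R(C)-\chi I(C)$, one ABSURDIST step is

$$F_{\beta,\chi}(C)=C+L\big(N^+\circ(J-C)-N^-\circ C\big).\tag{1}$$

**Assumptions.**

- $n\ge10$, $0<L\le1/(8n)$ and $0<\delta<1/2$.
- The entries of $S$ are multiples of $2^{-b}$ in $[0,1]$, where $b\ge1$.
- $0\le\beta\le1$ and $0\le\chi\le6n$.

These bounds give $L|N|\le1$, so the iterates stay in $Q$. The net input is the gradient of the energy

$$K(C)=(J,C)+\tfrac\beta2(C,R(C))-\tfrac\chi2(C,I(C)).$$

Call a permutation $\pi$, and its matrix, *optimal* if it maximizes $\sum_{q\ne r}S(q,\pi(q);r,\pi(r))$. All our schedules end with the following constant parameters.

**Proposition 1.** *Let $\beta=1$ and $\chi=6n$.*

*(a) If $\Pi$ is a permutation matrix, $C\in Q$ and $\|C-\Pi\|_\infty\le1/(12n)$, then $\|F(C)-\Pi\|_\infty\le(1-L/2)\|C-\Pi\|_\infty$.*

*(b) Every optimal permutation matrix is a global maximum of $K$ on $Q$.*

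*Proof.* (a) At the ones of $\Pi$ we have $I(C)\le1/(12n)$, so $N\ge1/2$. Elsewhere $R(C)\le13/12$ and $I(C)\ge1/n$, so $N\le-1/2$. Apply (1).

(b) The energy is affine in each entry, so some 0–1 matrix maximizes it. Suppose its fullest row or column has $k\ge2$ ones. At one of them $N<1+k-3(k-1)\le0$, and deleting it increases $K$. So no row or column has two ones. If a row and a column were empty, their intersection would have $N\ge1$, and filling it would increase $K$. The maximizer is therefore a permutation matrix. On these matrices $K$ is an increasing affine function of the sum that defines optimality. $\square$

Part (b) confirms, for uniform external similarity, the conjecture in Section 4 of [2].

**Symmetry.** Let $\Gamma$ be the group generated by row permutations, column permutations and transposition. It acts on positions, and hence on matrices and tables. Applying $\sigma\in\Gamma$ to both $S$ and $C_0$ applies $\sigma$ to every iterate.

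**Programs.** A *program* has $m$ bits of memory, initially zero, and a list of $\ell$ instructions. Each instruction writes into a specified memory bit either a specified binary digit of the table, or the NAND of two specified memory bits. At the end, designated bits hold the values $\pi(1),\dots,\pi(n)$ of a permutation, whose matrix we denote by $f(S)$. A Boolean circuit is such a program. Thus an algorithm with a given time bound yields a program of polynomially related length.

**Accuracy.** Put

$$w=\lceil m/(n-2)^2\rceil,\qquad M=2^{b+w}n/(L\delta).$$

A quantity is *polynomial* if it is bounded by a fixed power of $nbw/(L\delta)$, and *moderate* if it is bounded by a fixed power of $M$. Polynomial quantities are moderate, and $\log M$ is polynomial. In the proofs of Sections 2–4, constants in $O(\cdot)$ may be polynomial unless stated otherwise.

A class of operations *realizes* a map on a set if, for every constant $k$, some sequence of polynomially many operations approximates the map there within $M^{-k}$. This must remain true when errors of size $M^{-k'}$ are made at the start and after each operation, for some constant $k'$. The sequence may depend on neither the point nor the table. Errors in ABSURDIST steps are assumed to leave the matrix in $Q$.

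A sequence of maps is *stable* if errors below some fixed power of $1/M$ are amplified along it by at most a moderate factor. Suppose a stable sequence has polynomial length, and each member is realized within a fixed power of $1/M$ of the exact trajectories. Then the composition is realized: it suffices to realize each member with a large enough $k$. We use this rule without further comment. All exponents will be absolute constants.

## 2 The inhibition weight as a control

Let $U$ be the space of matrices with zero row and column sums, and let $\mathcal P$ be the orthogonal projection onto $U$. Put $p_i=\mathcal Pe_i$, where $e_i$ is a matrix unit. The entries of $p_i$ are

$$g:=(1-1/n)^2\ \text{ at } i,\qquad -\frac{n-1}{n^2}\ \text{ elsewhere in its row and column},\qquad \frac1{n^2}\ \text{ otherwise}.\tag{2}$$

On $U$ the operator $I$ equals $-1/(n-1)$. Its other eigenvalues are $(n-2)/(2n-2)$ and $1$. Put $\lambda=1+L/(n-1)$.

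For $\beta=0$ and $\chi=2$, the center $J/2$ is a fixed point. A deviation $Y$ from it evolves by

$$\Phi(Y)=Y-LI(Y)-2L|I(Y)|\circ Y.$$

The linear part multiplies $U$ by $\lambda$ and contracts $U^\perp$.

**Proposition 2.** *For $X\in U$ with $\|X\|\le1/(40n)$, the maps $W_j(X)=\Phi^j(\lambda^{-j}X)$ converge to a 2-Lipschitz map $W$, and*

$$\|W(X)-W_j(X)\|\le4n\lambda^{-j}\|X\|^2,\qquad \|W(X)-X\|\le4n\|X\|^2.\tag{3}$$

*Errors made during the $j$ steps are amplified by at most $2\lambda^j$, provided their sum is at most $\lambda^{-j}/(200n)$.*

*For each matrix $\Sigma$ of signs, there is a holomorphic map on the corresponding complex ball that satisfies the second bound in (3). It equals $W$ at every real $X$ with $\Sigma_iX_i\ge4n^2\|X\|^2$ for all $i$.*

*Proof.* We have

$$\|\Phi(Y)-\Phi(Y')\|\le\big(\lambda+2L\|Y\|+2L\|Y'\|\big)\|Y-Y'\|.$$

If $\|Y_0\|\le\lambda^{-j}/(20n)$, induction along its orbit gives $\|Y_l\|\le e^{1/5}\lambda^l\|Y_0\|$ for $l\le j$, and $L\sum_{l<j}\|Y_l\|\le1/10$. Hence $\Phi^l$ has Lipschitz constant at most $2\lambda^l$ on this ball. Introducing the errors one at a time gives the assertion about errors.

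The point $\Phi(\lambda^{-j-1}X)$ differs from $\lambda^{-j}X$ by at most $2L\lambda^{-2j-2}\|X\|^2$. Therefore $\|W_{j+1}(X)-W_j(X)\|\le4L\lambda^{-j-2}\|X\|^2$, and summation gives (3).

Now replace $|I(Y)|$ by $-\Sigma\circ I(Y)$ in $\Phi$. The new map is polynomial and obeys the same estimates for complex arguments, so the new limit is holomorphic. Each point $Y$ of the orbit of $\lambda^{-j}X$ is within $4nt^2\|X\|^2$ of $tX$ for some $0<t\le1$. Under the stated condition, $-I(Y)$ therefore has signs $\Sigma$, and the two orbits coincide. $\square$

Define the *threshold maps* of $U$ by

$$T_{s,\theta}(X)=X+s\,\mathcal P\big((X-\theta J)^+\big),\qquad |s|\le s_0:=L/(2n).$$

**Proposition 3.** *Let $\kappa>0$, and let $\kappa$, $1/\kappa$ and $|\theta|$ be moderate. Steps with $\beta=0$ and $0\le\chi\le4$ realize the map*

$$C\mapsto J/2+W\big(\kappa\,T_{s,\theta}(\mathcal PC)\big)$$

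*on the set of $C\in Q$ for which the argument of $W$ has norm at most $1/(50n)$.*

*Proof.* Choose a small power $\eta$ of $1/M$. If $|s|\le\eta$, replace $s$ by zero. We work with matrices $cJ+\varepsilon Y$, where $c$ is called the base and $\varepsilon$ will be chosen last. There are four kinds of blocks.

*Shrinking.* A step with $\chi=0$ multiplies $J-C$ by $1-L$. Near $J$, a step with $\chi\in[0,1]$ multiplies it by $1-L+L\chi$ to first order. So $J+\varepsilon(C-J)+O(\varepsilon^2)$ can be reached in polynomially many steps, for any small $\varepsilon$ with $1/\varepsilon$ moderate.

*Changing the base.* We pass from $c$ to $c'$, either from $1$ to $1/2$ or within $[1/3,2/3]$, in $\lceil10/L\rceil$ equal increments. At an intermediate base $c_l$ the damping factor $d$ is $1-c_l$ going up and $c_l$ going down, so $d\ge1/3$. The required scalar net input $N_l$ satisfies $|c-c'|/11\le|N_l|\le1/3$. It is supplied by $\chi=(1-N_l)/c_l\in[0,4]$.

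For small $\varepsilon$, all net inputs have the sign of $N_l$. To first order, $Y$ is then multiplied by $1-L|N_l|-L\chi dI$. The product of these operators has norm bounded by an absolute constant and commutes with $\mathcal P$. On $U$ it is a known scalar between two positive absolute constants.

*Projecting.* At base $1/2$, take the least $j$ with $\lambda^{-j}\le\eta$ and apply $\Phi^j$. To first order, $Y$ becomes $\lambda^j(\mathcal PY+O(\eta\|Y\|))$.

*Thresholding.* At $cJ+\varepsilon_1Y$ with $Y\in U$, take one step with $1/\chi=c-\varepsilon_1\theta/(n-1)$. Then $N=\chi\varepsilon_1(Y-\theta J)/(n-1)$. Since $(1-c)N^+-cN^-=cN+(1-2c)N^+$, to first order $Y$ becomes

$$Y+(\lambda-1)(Y-\theta J)+(\lambda-1)(1/c-2)(Y-\theta J)^+.$$

Its projection is $\lambda T_{s,\theta}(Y)$ with $s=(1-1/\lambda)(1/c-2)$. Every $s$ with $\eta<|s|\le s_0$ arises from some $c\in[1/3,2/3]$ with $|c-1/2|\ge\eta/6$.

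Now shrink, go to base $1/2$, and project. If $s\ne0$, go to base $c$, threshold, return to $1/2$, and project again. The result is

$$J/2+\varepsilon\mu\big(T_{s,\theta}(\mathcal PC)+O(\eta)+O(\varepsilon)\big).$$

Here $\mu>0$ is known and independent of $\varepsilon$ and $C$, and $\mu$ and $1/\mu$ are moderate. Both error constants are moderate. The first is independent of $\eta$ and $\varepsilon$, and the second is independent of $\varepsilon$.

Having fixed $\eta$, choose a sufficiently small $\varepsilon$ with $\varepsilon\mu=\kappa\lambda^{-j}$ for an integer $j$, and apply $\Phi^j$. Proposition 2 gives the desired value. There are boundedly many blocks and each amplifies small errors moderately, so the sequence is stable. $\square$

**The reduced machine.** From now on we program a machine whose state is a matrix $X\in U$ of polynomial norm. Its operations are the threshold maps with polynomial $|\theta|$, and the *probes*

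$$X\mapsto\frac1{\lambda\rho}\,\mathcal PF_{\beta,\chi}\big(J/2+W(\rho X)\big),\qquad \frac1\chi=\frac12-\frac{\rho\theta}{n-1},\tag{4}$$

where $\rho$ is a small power of $1/M$. Its initial state is $X^0=\mathcal PC_0/n$, which has norm at most $1/2$.

To run this machine in ABSURDIST, read a matrix $C$ as the state $X=\mathcal PC/\varepsilon$, for a small power $\varepsilon$ of $1/M$. Proposition 3 then supplies all that is needed:

- The initial state is obtained with $s=0$ and $\kappa=\varepsilon/n$.
- The map $T_{s,\theta}$ is obtained with $\kappa=1$ and threshold $\varepsilon\theta$.
- For a probe, use $s=0$ and $\kappa=\rho/\varepsilon$, take the step $F_{\beta,\chi}$, and then use $s=0$ and $\kappa=\varepsilon/(\lambda\rho)$.

By (3), each of these makes an error $O(\varepsilon)$ in $X$. So, for any constant $k$, every operation can be performed with error at most $M^{-k}$ by polynomially many ABSURDIST steps that tolerate errors $M^{-k'}$.

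## 3 Random starting points

The machine cannot refer to an entry by its position. It can only act on the entries whose values lie in a given range. In this section we give every entry a known approximate value, up to a symmetry in $\Gamma$.

### 3.1 Pushing entries

**Proposition 4.** *Let $\tau$, $1/\eta$ and $1/\zeta$ be polynomial. For $0\le t\le\tau$, let $\psi_t$ be continuous, compactly supported and piecewise linear, with polynomial bounds on the number of pieces, the slopes and the breakpoints. There is a polynomial sequence of threshold maps, depending only on these data, with the following property.*

*Suppose $X$ and $V$ are such that $\psi_t$ equals $V_i$ within distance $\eta$ of $(X+t\mathcal PV)_i$, for all $t$ and $i$. Then the sequence takes $X$ to within $\zeta$ of $X+\tau\mathcal PV$, even with errors $M^{-k}$ per operation for a large constant $k$.*

*Proof.* Write $\psi_t(z)=\sum_l c_l(z-\theta_l)^+$. For a small time step $\Delta$, the maps $T_{\Delta c_l,\theta_l}$ compose to $X\mapsto X+\Delta\mathcal P\psi_t(X)+O(\Delta^2)$. Do this at times $0,\Delta,\dots,\tau-\Delta$. While the accumulated error is below $\eta$, every increment is $\Delta\mathcal PV+O(\Delta^2)$. Errors therefore only add, and a polynomial $1/\Delta$ suffices. $\square$

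Usually $\psi_t$ equals $\pm1$ on an interval, the *window*, and vanishes just outside it. Suppose the same set $\mathcal G$ of entries stays in the window, and all entries keep an inverse polynomial distance from its ends. The effect is then to add $\pm\tau\sum_{i\in\mathcal G}p_i$. We call this *pushing by $\pm\tau$*. An empty window has no effect.

Errors also add over successive pushes. We take them to be much smaller than the margins and omit them from the formulas.

### 3.2 Lifting the largest entry of a group

Put $\gamma=\delta/(5n^5)$. Call $C_0$ *good* if the entries of $X^0$ differ pairwise by more than $2\gamma$, and each is at distance at least $\gamma^2$ from $\gamma\mathbb Z$.

By (2), both $X^0_i$ and $X^0_i-X^0_j$ depend on $C_0(i)$ with a coefficient of at least $1/(2n)$. Their densities are thus at most $2n$. So the starting points that are not good have volume at most $4n^5\gamma+8n^3\gamma\le\delta$.

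**Proposition 5.** *Let $C_0$ be good and put $h=20n^2$. Suppose the state is $X^0+B$, where $B\in U$ equals $z$ on a nonempty set $\mathcal G$ and differs from $z$ by at least $4h$ elsewhere. A polynomial sequence of pushes, depending on the state only through $z$, adds $hp_i$, where $i$ maximizes $X^0$ on $\mathcal G$.*

*Proof.* Measure values relative to $z$. After $tp_i$ has been added, with $0\le t\le h$, we say that the lift is $t$. Entry $i$ is then at $X^0_i+gt$. Every other $j\in\mathcal G$ is at $X^0_j+t/n^2$ or at $X^0_j-t(n-1)/n^2$. The remaining entries exceed $3h$ in absolute value and meet none of the windows below.

Run through the cells $D$ of the grid $\gamma\mathbb Z$ that meet $[-1/2,1/2]$, from the top down. For each cell perform four pushes.

1. Push by $10$ with the moving window $D+gt$, $0\le t\le10$.
2. Push by $-(h-2n^2)$ with the window $[n^2,2h]$.
3. Push by $2n^2-10$ with the moving window $D+gt$, $10\le t\le2n^2$.
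4. Push by $h-2n^2$ with the window $[n^2,2h]$.

While $D$ is above $X_i^0$, every window is empty.

When $D$ contains $X_i^0$, pushes 1 and 3 carry entry $i$ alone, because the other entries of $\mathcal G$ start lower and rise more slowly or fall. Push 2 is empty. Push 4 brings the lift to $h$, while the other entries of $\mathcal G$ stay below $21$.

For every later cell the lift starts at $h$. The other entries of $\mathcal G$ are then above $19$ or below $-19$, so push 1 is empty. Push 2 lowers the lift to $2n^2$, which puts those entries below $3$. The window of push 3 stays above $7$, and at least $\gamma^2$ below entry $i$, so it is empty. Push 4 restores the lift $h$. $\square$

The lift can afterwards be increased with the window $z+gt+[-1,1]$, as long as no other entry of $B+tp_i$ comes within distance 2 of $z+gt$.

### 3.3 The standard matrix

Put $h_k=(100n^3)^{5-k}h$ for $k=1,\dots,4$. Define $\Lambda$ by

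$$\Lambda_{11}=h_1,\quad\Lambda_{12}=h_2,\quad\Lambda_{1x}=(n+1-x)h_3\ \ (x\ge3),\quad\Lambda_{q1}=(n+1-q)h_4\ \ (q\ge2),$$

with zeros elsewhere, and put $X^*=\mathcal P\Lambda$. We call the positions other than $(1,1)$ in the first row and column the *border*, and those with $q,x\ge2$ the *interior*.

Let $Q_{\mathrm{id}}$ consist of the good starting points for which $X^0$ has its largest entry at $(1,1)$, has its largest border entry at $(1,2)$, and decreases along the first row and the first column. Every good point is taken into $Q_{\mathrm{id}}$ by exactly one $\sigma\in\Gamma$. The sets $Q_\sigma=\sigma^{-1}Q_{\mathrm{id}}$ are therefore disjoint and of equal volume, with total volume at least $1-\delta$.

**Proposition 6.** *The entries of $X^*$ are at distance at least 20 from each other and from zero, and $X^*_{11}$ is the largest. One polynomial sequence of pushes takes $X^0$ to $X^0+X^*$ for every $C_0\in Q_{\mathrm{id}}$.*

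*Proof.* Use Proposition 5 to install the entries of $\Lambda$ in the order in which they were listed. The set $\mathcal G$ is first the whole matrix, then the border, then the unlifted part of the first row, and finally the unlifted part of the first column.

To check the separations, let $\Lambda'$ be the part installed at any moment. The entries of $\mathcal P\Lambda'$ are within $2h_2$ of those of $h_1p_{11}$ once the first lift is complete. So $(1,1)$, the border and the interior are separated from each other and from zero by at least $h_1/(2n^2)$.

After the second lift, the entry $(1,2)$, the rest of the border row and the border column stay at least $h_2/(2n)$ apart. Within the border row, or the border column, the entries are $(1-1/n)\Lambda'_i$ plus a common constant. Thus the unlifted entries share a known value, and each new lift stops at least $h_4/2$ below the preceding one. All the hypotheses for lifting hold.

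Finally, interior entries equal $-(\Lambda_{q1}+\Lambda_{1x})/n$ plus a constant. They differ pairwise by at least $h_4/n\geq20$. $\square$

## 4 ABSURDIST as a register machine

Write the state as $X^*+Z$. After Proposition 6 we have $\|Z\|\le3/4$, including errors. The matrix $X^*$ will serve to address the entries, and $Z$ will hold the data.

### 4.1 Affine maps

We represent affine maps and affine vector fields on $U$ by matrices in homogeneous coordinates.

**Proposition 7.** *Every affine map of $Z$ within $1/40$ of the identity coincides, on $\|Z\|\le2$, with a stable composition of polynomially many threshold maps.*

*Proof.* Let $\theta$ be one of the numbers $X_i^*\pm5$, $X_i^*\pm6$. On $\|Z\|\le4$, the map $T_{s,\theta}$ acts as $\mathrm{id}+sv_\theta$, where

$$v_\theta(Z)=\sum_{j:\,X^*_j>\theta}(X_j^*+Z_j-\theta)\,p_j.$$

Differences for two thresholds in the same gap give the constant fields $\sum_{X_j^*>\theta}p_j$, and hence each $p_i$. Up to a constant field, $v_{X_i^*-5}-v_{X_i^*+5}$ is $Z_ip_i=E_{ii}Z$, where $E_{ij}=p_ip_j^T$. For $i\ne j$ put $g_{ij}=(p_i,p_j)$, so that $|g_{ij}|\ge n^{-2}$. Then

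$$[E_{ii},E_{jj}]=g_{ij}(E_{ij}-E_{ji}),\qquad[E_{ii},E_{ij}-E_{ji}]=g(E_{ij}+E_{ji})-2g_{ij}E_{ii}.$$

Every linear map $A$ of $U$ equals $\sum A_{ij}E_{ij}$, where the $A_{ij}$ are the entries of $\mathcal PA\mathcal P$. Consequently every affine field $v$ is a sum of polynomially many brackets of the $v_\theta$, of lengths $d\le3$. The coefficients can be chosen as linear functions of $v$ with polynomial norms.

Let $v$ be complex, with $\|v\|\le1/10$. For a bracket $B$ of length $d$ and coefficient $c$, form the corresponding group commutator of exponentials. Use time $c\tau^{3/d}$ for its first field and $\tau^{3/d}$ for the others. This gives $\mathrm{id}+c\tau^3B+O(\tau^4)$. Multiply over all brackets and repeat $\tau^{-3}$ times, obtaining $e^v+O(\tau)$. Finally, replace each factor $e^{tv_\theta}$ by $(\mathrm{id}+tv_\theta/l)^l$.

For large enough polynomial integers $1/\tau$ and $l$, we obtain a product $\Psi(v)$ of factors $\mathrm{id}+sv_\theta$ with $|s|\le s_0$. Each $s$ is an affine function of $v$, real for real $v$. Moreover, $\|\Psi(v)-e^v\|\le1/100$, and every partial product is within $1/4$ of the identity.

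The function $u(v)=\Psi(v)-\mathrm{id}-v$ is holomorphic and bounded by $1/50$. By Cauchy's estimate it is $2/5$-Lipschitz on $\|v\|\le1/20$. If $A$ is the given affine map, then $v\mapsto A-\mathrm{id}-u(v)$ is a contraction of this ball. Its fixed point is real and satisfies $\Psi(v)=A$. The bound on partial products keeps $\|Z\|\le4$ and gives stability. $\square$

We can now realize the time-one map of any affine field of polynomial norm whose flow has moderate Lipschitz constants, on trajectories that stay in the unit ball. It suffices to divide the time interval into polynomially many parts. This gives translations, plane rotations and bounded shears. It also gives multiplication of orthonormal coordinates by positive factors that are moderate and have moderate inverses. Using a small factor realizes the clearing of a coordinate.

Let $U'\subset U$ be the subspace supported on the interior, of dimension $(n-2)^2$. Choose an orthonormal basis $f_1,f_2,\dots$ of $U$ whose first $2n-3$ members are orthogonal to $U'$, with $f_1=p_{11}/\sqrt g$. The *registers* are $z_j=(Z,f_j)/\omega$. Here $\omega$ is a power of $1/M$, small enough that the moderate contents used below keep $\|Z\|\le1/2$. The first $2n-3$ registers are *work registers*, and the others are *memory registers*.

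We can clear a register, add a moderate constant to it, or add to it a moderate multiple of another register. For a large multiple, scale, shear and scale back. In addition, $T_{-s_0,X^*_{11}}$ acts by $z_1\mapsto z_1-s_0gz_1^+$ and fixes the other registers. Repeating it realizes $z_1\mapsto\min(z_1,0)$. We can therefore evaluate

$$\operatorname{clip}(z)=\min(1,\max(0,z)).$$

### 4.2 Reading the edge similarities

This is the only part of the construction that uses the excitation.

**Proposition 8.** *For each table entry there is a realized operation that places a number within $1/10$ of $2^bS(q,x;r,y)$ in a work register and preserves the memory registers.*

*Proof.* Put $i=(q,x)$. Consider the probe (4) with $\theta=X_i^*\pm5$ and $\beta\le\rho^2$. For small $\rho$, Proposition 2 shows that

$$C(Z):=J/2+W(\rho(X^*+Z))=J/2+\rho(X^*+Z)+O(\rho^2)\tag{5}$$

extends holomorphically to $\|Z\|\le2$. The net input is $\chi\rho(X^*+Z-\theta J)/(n-1)+O(\rho^2)$. For real $Z$ it has the signs of $X^*-\theta J$. The probe therefore acts as $Z\mapsto G(Z)+\beta H(Z)$, where $G$ does not depend on the table and

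$$H(Z)=\frac L{\lambda\rho}\mathcal P\big(d\circ R(C(Z))\big),\qquad d_j=\begin{cases}1-C(Z)_j,&X_j^*>\theta,\\ C(Z)_j,&X_j^*<\theta.\end{cases}$$

Both $G$ and $H$ extend holomorphically. Since $d_j=1/2+O(\rho)$ and $\chi=2+O(\rho)$, we have $G(Z)=Z+O(\rho)$. Cauchy's estimates give $G'=\mathrm{id}+O(\rho)$ on the unit ball, and moderate bounds for $G''$, $H$ and $H'$.

Fix $Z_0$ with $\|Z_0\|\le1/2$. We first load $(H(Z_0),p_i)/\sqrt g$ into register $j$ while preserving all other registers. Let $A$ be a plane rotation taking $f_j$ to $p_i/\sqrt g$, and let $\xi$ be a small power of $1/M$. Perform the following operations.

1. Clear register $j$.
2. Apply $Z\mapsto Z_0+\xi\,G'(Z_0)^{-1}AZ$.
3. Probe with $\beta=\xi^{3/2}$.
4. Apply $Z\mapsto\xi^{-1}A^{-1}(Z-G(Z_0))$.
5. Multiply register $j$ by $\omega\xi^{-1/2}$.

The affine maps are realized by Section 4.1 and do not depend on the table. By Taylor's formula, operations 2–4 take $Z$ to

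$$Z+\xi^{1/2}A^{-1}H(Z_0)+O(\xi),$$

with a moderate constant independent of $\xi$. After operation 5 we have the desired result up to a moderate multiple of $\xi^{1/2}$. Since $\xi$ can be chosen after $\rho$ and $\omega$, the loading operation is realized.

The values of $H(Z_0)$ for the two thresholds differ by exactly

$$\frac L{\lambda\rho}\,\big(1-2C(Z_0)_i\big)\,R(C(Z_0))_i\;p_i.$$

The factor $1-2C(Z_0)_i$ is known, and its absolute value is at least $\rho$ by (5) and Proposition 6. Two loads and a moderate linear combination thus give $R(C(Z_0))_i$.

Do this at $Z_0=0$ and at $Z_1=\frac14(e_{ry}-e_{rx}-e_{qy}+e_{qx})\in U$. Only the first of these four terms contributes to $R(Z_1)_i$. By (5),

$$R(C(Z_1))_i-R(C(0))_i=\frac{\rho\,S(q,x;r,y)}{4(n-1)}+O(\rho^2).$$

Multiplication by $2^{b+2}(n-1)/\rho$ leaves an error $O(2^b\rho)$. This is below $1/10$ if $\rho$ was chosen small enough. $\square$

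### 4.3 Executing instructions

Store $w$ bits of program memory in each memory register, as an integer in $[0,2^w)$. A state *represents* given memory contents if the memory registers are within $1/10$ of the corresponding integers, and the work registers are within $1/10$ of zero.

**Proposition 9.** *For each instruction there is a polynomial sequence of machine operations that takes every state representing given memory contents to a state representing the updated contents. It tolerates errors $M^{-k}$ per operation, for an absolute constant $k$.*

*Proof.* If $v$ is within $1/5$ of an integer in $[0,2^{j+1})$, the leading digit of that integer is

$$\operatorname{clip}\big(2(v-2^j)+3/2\big).$$

Subtracting $2^j$ times this digit and continuing extracts all the digits in turn, using a few work registers.

Clear the work registers. Extract the required digit of the table using Proposition 8, or extract the two operand bits $u,v$ and compute $\operatorname{clip}(2-u-v)$. Rebuild every memory register from its digits, replacing the target bit. Clear the work registers again. In exact arithmetic the result is exactly the updated vector of integers.

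Every extracted digit is evaluated on a flat part of $\operatorname{clip}$, with a constant margin, so it does not inherit the error of its argument. New errors add up over polynomially many operations and are multiplied only by moderate factors. The sequence is therefore stable, and it suffices to realize it with accuracy $\omega/10$. $\square$

The conclusion restores the hypothesis. Hence the tolerated error does not depend on the number of instructions.

## 5 Convergence to a permutation matrix

It remains to turn the stored answer into a correspondence matrix. The same steps must work for every answer.

**Proposition 10.** *Let $a\ge10^4n$ be polynomial. One polynomial sequence of threshold maps takes every state representing the final memory of the program to within $2\cdot10^4$ of $a\mathcal P\Pi$, entrywise, where $\Pi$ is the stored permutation matrix. It tolerates errors $M^{-k}$ for a constant $k$.*

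*Proof.* Let $\Pi'$ be the interior part of $\Pi$, and let $\mathcal P'$ be the orthogonal projection onto $U'$. Extract $\pi(1),\dots,\pi(n)$ into $n$ work registers and clear the memory. For each interior position $(q,x)$, compute

$$\Pi_{qx}=\operatorname{clip}(1+\pi(q)-x)-\operatorname{clip}(\pi(q)-x),$$

and add this multiple of the coordinates of $\mathcal P'e_{qx}$ to the memory registers. Clear the work registers and rescale. This stable sequence gives the state $X^*+\mathcal P'\Pi'/n$.

We finish with six pushes. In *case I*, $\Pi_{11}=1$. In *case II*, $\Pi$ has two ones on the border. All the velocities below follow from (2).

1. The border entries have known values, since $\mathcal P'\Pi'$ vanishes there. Apply Proposition 4 with $V=h_1e_{11}-\Lambda$ for time $1-\eta$. At time $t$ the border entries are at least $20(1-t)$ apart and far from all other entries, so suitable $\psi_t$ exist. For large polynomial $1/\eta$, the state becomes $h_1p_{11}+\mathcal P'\Pi'/n$, with negligible error.

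2. In the interior, $\mathcal P'\Pi'$ is at least $7/9$ at the ones of $\Pi'$ and at most $1/9$ elsewhere. Push by 100 with the window $h_1/n^2+[1/(2n)+t/2,\,200]$. The ones move at speed between $0.8$ and $1$, and the other interior entries at speed at most $0.1$. The state becomes $h_1p_{11}+100\mathcal P\Pi'$, up to $2/n$ in each entry.

3. On the border, $\mathcal P\Pi'$ equals $(n-2)/n^2$ at the ones of $\Pi$ and is negative elsewhere. Push by 100 with the window $-h_1(n-1)/n^2+[40/n,\,200]$. In case I it is empty. In case II it holds the two ones, while the other border entries fall. Up to $2/n$, the state becomes $100\mathcal P\Pi+(h_1-100)p_{11}$ in case I, and $100\mathcal P\Pi+h_1p_{11}$ in case II.

4. Push by $-(h_1-200)$ with the window $gu-100/n+[-1,100]$, where $u$ falls from $h_1$ to 200. In both cases it contains entry $(1,1)$. Every other entry is at most $100-98/n+u/n^2$, which is below the window. The coefficient of $p_{11}$ ends at 100 in case I and at 200 in case II.

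5. Now $(1,1)$ and the ones of $\Pi$ exceed 70, and all other entries are negative. Push by $a$ with the window $[50,2a]$. The entries in it rise and the others fall. Up to 301 in each entry, the state becomes $a\mathcal P\Pi$ in case I, and $a\mathcal P\Pi+ap_{11}$ in case II.

6. Push by $-(a-10^4)$ with the window $gu-a/n+[-400,400]$, where $u$ falls from $a$ to $10^4$. In $a\mathcal P\Pi+up_{11}$, entry $(1,1)$ is at the center of this window. It is at least $a/n$ below every one of $\Pi$, and at least $0.8u$ above every other entry. So in case II only $(1,1)$ is pushed. In case I the same bounds show that the window is empty.

In both cases the result is within $10^4+301$ of $a\mathcal P\Pi$. $\square$

**Proposition 11.** *There are an absolute constant $k$ and a schedule of length $O(nL^{-1}\log n)$, with $\beta=0$ and $\chi\le4n$, with the following property. For every permutation matrix $\Pi$, it takes every matrix within $n^{-k}$ of $J/2+W(n^{-4}\mathcal P\Pi)$ to within $1/(12n)$ of $\Pi$, entrywise. It tolerates errors $Ln^{-k}$ per step.*

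*Proof.* By symmetry, the exact starting matrix is $u\Pi+v(J-\Pi)$, with $u$ and $v$ independent of $\Pi$. By (3),

$$u\ge1/2,\qquad \Delta:=u-v\ge n^{-4}/2,\qquad 1-u\le v\le2(1-u).$$

For such a matrix the inhibition is $v$ at the ones of $\Pi$, and $v+\Delta/(n-1)$ elsewhere. At each step take $1/\chi=v+\Delta/(2n-2)$, so that $1\le\chi\le4n$. The net input is then $\mu=\chi\Delta/(2n-2)$ at the ones and $-\mu$ elsewhere, with $\Delta/(2n)\le\mu\le1$.

Both $1-u$ and $v$ are multiplied by $1-L\mu$. Hence $\Delta$ increases by at least $L\Delta(1-\Delta)/(2n)$, and $1-\Delta\le1/(50n)$ after $O(nL^{-1}\log n)$ steps.

The Jacobian of a step is $1-L\mu-L\chi DI$, where $D$ is diagonal with entries $1-u$ and $v$. At all times $D$ is a scalar multiple of one matrix $D_0$, whose condition number is at most 2. Conjugation by $D_0^{1/2}$ makes every Jacobian symmetric. Since $\chi\|D\|=\chi v\le1$, its eigenvalues lie in $[1-2L,\lambda]$. Products of consecutive Jacobians therefore have norm $n^{O(1)}$.

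A deviation of size $\zeta$ preserves the signs of the net inputs as long as $4n\zeta<\mu$. It then adds a quadratic term of at most $4nL\zeta^2$ per step. Since $\mu\ge n^{-5}/4$, a large enough $k$ suffices. $\square$

**Theorem.** *There is an absolute constant $c$ for which the following holds under the assumptions of Section 1. Let $f$ be computed by a program with $\ell$ instructions and $m$ bits of memory. There is a schedule with $0<\beta_t\le1$ and $0\le\chi_t\le6n$, equal to $(1,6n)$ from some time*

$$t_*\le\ell\left(\frac{n+b+m}{L\delta}\right)^c$$

*onwards, with these properties.*

*(a) For every table $S$, every $\sigma\in\Gamma$ and every $C_0\in Q_\sigma$, ABSURDIST converges to $\Pi=\sigma^{-1}f(\sigma S)$, and*

$$\|C_t-\Pi\|_\infty\le\frac{(1-L/2)^{t-t_*}}{12n}\qquad(t\ge t_*).$$

*The sets $Q_\sigma$ depend only on $n$ and $\delta$. They have equal volumes, with total at least $1-\delta$.*

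*(b) Suppose that after each step the matrix is perturbed arbitrarily within $Q$, by at most*

$$\nu=(L\delta/n)^c\,2^{-c(b+m/n^2)}$$

*per entry. Then, for the same starting points, $\|C_t-\Pi\|_\infty\le1/(12n)$ for all $t\ge t_*$.*

*(c) If $1/L$ and $1/\delta$ are integers, the schedule can be computed from the program in time polynomial in $\ell,n,b,m,1/L,1/\delta$.*

*Proof.* By symmetry we may assume $C_0\in Q_{\mathrm{id}}$. Start the reduced machine, apply Proposition 6, and clear all registers. Execute the program by Proposition 9, and then apply Proposition 10.

Next use Proposition 3 with $s=0$ and $\kappa=n^{-4}/(a\varepsilon)$, where $\varepsilon$ is the scale of the reduced machine. If $a$ is a large enough power of $n$, the result meets the hypothesis of Proposition 11. Apply that proposition, and then keep the parameters of Proposition 1.

Each stage, and each instruction, takes polynomially many steps and tolerates errors equal to a fixed power of $1/M$. This gives the bounds on $t_*$ and $\nu$, because $w\le1+2m/n^2$. In the last stage, errors below $L/(24n)$ cannot take the matrix out of the neighborhood in Proposition 1(a).

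Replacing $\beta=0$ by $\beta=\nu$ changes a step by at most $\nu/8$ per entry. Rounding the parameters to $O(\log M)$ bits likewise causes only a tolerated error. After increasing $c$, this proves (a) and (b).

For (c), the map $W$ is computed by (3), the derivative $G'$ by finite differences, and the products in Proposition 7 by the contraction in its proof. All other parameters are explicit. $\square$

## 6 Global maximum

**Proposition 12.** *Let $L=1/(8n)$. There is a schedule depending only on $n$, $b$ and $\delta$ under which, for every table and every good starting point, ABSURDIST converges to an optimal permutation matrix. This matrix is a global maximum of the final energy on $Q$.*

*The schedule is constant after $n!\,(nb/\delta)^{O(1)}$ steps. Computing each step to $O(b+\log(n/\delta))$ bits per entry suffices to reach and remain within $1/(12n)$ of that matrix.*

*Proof.* Exhaustive search is a program of length $n!\,(nb)^{O(1)}$ with $O(n\log n+b)$ bits of memory. Optimality is preserved by $\Gamma$. Apply the Theorem and Proposition 1(b). $\square$

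The Theorem has a converse.

**Proposition 13.** *Suppose that a schedule of length $t_*$, started at some fixed $C_0$, ends within $1/4$ of a permutation matrix $f(S)$, entrywise, for every table $S$. Suppose it does so under all perturbations of size at most $\nu\le1/2$ per entry and step. Then $f$ is computed by a program with $O(n^2\log(n/\nu))$ bits of memory and $t_*(n\log(1/\nu))^{O(1)}$ instructions.*

*Proof.* A step is 2-Lipschitz in $\|\cdot\|_\infty$. Keep $O(\log(n/\nu))$ bits of the starting point, the parameters, the table entries and the iterates, rounding the iterates into $Q$. This is one of the permitted perturbed runs, and it requires storing two matrices at a time. Round the last matrix to obtain $f(S)$. $\square$

Thus schedule length corresponds to running time up to polynomial factors. Once $m\ge n^2(b+\log(n/L\delta))$, the precision per entry corresponds to $m/n^2$ up to a constant factor.

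In the rest of this section the systems are unweighted undirected graphs and $L=1/(8n)$. The similarity of two vertex pairs is 1 if both are edges or both are non-edges, and 0 otherwise. The table determines the two graphs up to complementing both. Optimal permutations minimize the number of mismatched pairs.

**Proposition 14.** *The following are equivalent.*

1. *There are schedules of length $n^{O(1)}$ that, for every pair of graphs, take a uniformly random starting point to within $1/4$ of an optimal permutation matrix, entrywise, with probability at least $n^{-O(1)}$.*
2. *The same holds with probability at least $1-1/n$.*
3. $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof.* Under 3, the usual reduction of search to decision gives polynomial-size circuits that find an optimal permutation. The Theorem gives 2, which implies 1.

Assume 1. Since each step is 2-Lipschitz, the run can be simulated to within $1/8$ with polynomially many bits. Repeat it polynomially often and keep the best permutation, so that the failure probability is below $2^{-n^2}$. There are fewer than $2^{n^2}$ pairs of graphs, so one choice of random bits works for all of them. Taking the first graph to be an $n$-cycle gives polynomial-size circuits for Hamiltonicity, and hence 3. $\square$

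**Example 1.** Babai [3] decides graph isomorphism in time $\exp((\log n)^{O(1)})$, and the standard self-reduction finds an isomorphism in such time. Hence one schedule, constant after quasipolynomially many steps, makes ABSURDIST converge to an exact translation for every isomorphic pair of $n$-vertex graphs, with probability at least $1-1/n$. This includes the symmetric systems of Example 3 in [2], when they are graphs.

**Example 2.** Let the first graph be uniformly random. Obtain the second by flipping each pair independently with probability $1/5$ and relabeling at random. The edge correlation is $0.6$. For uniformly random graphs, Mao, Wu, Xu and Yu [11] recover the relabeling exactly, in polynomial time and with probability $1-o(1)$, whenever the squared correlation is a constant above Otter's constant $0.338\ldots$

The model is invariant under $\Gamma$ and under complementing both graphs. We may therefore run their algorithm on a randomly chosen one of the two pairs determined by the table, and fix all random bits by averaging. The Theorem gives a schedule, constant after polynomially many steps, under which ABSURDIST converges to the hidden translation with probability $1-o(1)$.

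## 7 Conclusions

With its final parameters, ABSURDIST is locally attracted to each of the $n!$ permutation matrices. A finite stretch of varying $\beta$ and $\chi$, chosen without seeing the systems, can nevertheless send all but a fraction $\delta$ of the cube to a best one. More generally, it can reproduce any matching algorithm with polynomial overhead, without informative external similarity and without injected noise. Proving that no polynomial-length schedule finds optimal graph matchings would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

The schedules constructed here oscillate and encode the algorithm they reproduce. They do not make it faster, and we have not tried to make the exponent $c$ small. The proof uses finitely many bits per edge similarity and a positive uniform external term. It does not cover a zero external term, and it leaves open what monotone schedules can achieve.
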